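# A SHORT CONVERGENCE PROOF FOR THE ADAPTIVE INVERSE SCALE SPACE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Burger, Möller, Benning and Osher showed that the finite-dimensional $\ell^1$ inverse scale space flow, started at zero, is solved exactly by finitely many nonnegative least-squares problems. If $Au=f$ is solvable, the last of these yields an $\ell^1$-minimizing solution. We give a short, self-contained proof that uses no optimality conditions for the subproblems and no theory of differential inclusions. Perturbing one coordinate gives a strict inequality, which implies both that the time steps are positive and that there are finitely many of them.

*Key words and phrases.* Compressed sensing, inverse scale space, basis pursuit, finite termination.

## 1. INTRODUCTION

A basic task in compressed sensing is to solve, for a matrix $A\in\mathbb R^{m\times n}$ and data $f\in\mathbb R^m$, the problem

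$$\|u\|_1\to\min_u\quad\text{subject to } Au=f. \tag{1.1}$$

One approach is to follow the inverse scale space flow

$$\partial_t p(t)=A^T(f-Au(t)),\qquad p(t)\in\partial\|u(t)\|_1,\qquad p(0)=0. \tag{1.2}$$

The main result of Burger, Möller, Benning and Osher [2, Theorems 1 and 2] is that this flow can be integrated exactly. It has a solution with $p$ piecewise linear and $u$ piecewise constant, and each value of $u$ solves a sign-constrained least-squares problem. For $f$ in the range of $A$, a solution of (1.1) is reached after finitely many jumps. The resulting algorithm is the adaptive inverse scale space (aISS) method.

The theorem has since been revisited several times. Möller and Burger [9] extended it to polyhedral regularizations. Pesme and Flammarion [11] met the same algorithm in the study of diagonal linear networks and proved its termination for columns in general position. Tendero, Ciril, Darbon and Serna [12] integrated the dual flow using maximal monotone operators, and this approach was recently extended to the lasso [5] and to linear and convex quadratic programs [6]. Older relatives are steepest descent for piecewise affine functions [4, Chapter VIII, Section 3.4] and the least-squares primal-dual method for linear programming [1].

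The usual proof has two stages. The optimality conditions of the subproblem first show that the flow can be continued for a positive time. A second argument then shows that the residual drops at the end of the step. We observe that the first stage can be omitted. Whenever the dual variable is blocked, one primal coordinate is free to move so as to lower the residual, and this holds even if the step had length zero. A step of length zero would therefore improve on a minimizer within its own feasible set, which is impossible. The theorem is that of [2]; our contribution is this shorter argument.

Section 2 fixes the notation. Section 3 contains the proof, a comparison with earlier proofs, and the same argument for the regularized flow. Section 4 transfers the conclusion to all solutions of (1.2). The proof of the main theorem uses only Sections 2 and 3.1.

## 2. SUBGRADIENTS AND SIGN CONSTRAINTS

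We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for the unit vectors. The subdifferential of the $\ell^1$-norm is the compact box

$$\partial\|u\|_1=\prod_{j=1}^n\partial|u_j|,\qquad \partial|x|=\begin{cases}\{\operatorname{sign}x\},&x\ne0,\\ [-1,1],&x=0.\end{cases} \tag{2.1}$$

For $p\in[-1,1]^n$ let

$$C(p)=\{u\in\mathbb R^n : p\in\partial\|u\|_1\}.$$

This set is given by $u_j\ge0$ where $p_j=1$, by $u_j\le0$ where $p_j=-1$, and by $u_j=0$ elsewhere. It is closed and contains $0$, and there are $3^n$ sets of this form. If in addition $p=A^Tq$, then summing $p_jv_j\le|v_j|$ gives

$$q\cdot Av=p\cdot v\le\|v\|_1\quad\text{for all }v\in\mathbb R^n,\quad\text{with equality for }v\in C(p). \tag{2.2}$$

In (1.2), $p$ is required to be continuous, and $\partial_t$ denotes the right derivative.

## 3. FINITE CONVERGENCE OF THE INVERSE SCALE SPACE FLOW

### 3.1. The aISS flow for (1.1)

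The following lemma says that where $p$ cannot move, $u$ can. It involves neither $A$ nor $f$.

**Lemma 1.** *Let $p\in\partial\|u\|_1$ and $g\in\mathbb R^n$, and suppose that $p+sg\notin\partial\|u\|_1$ for every $s>0$. Then there is $e\in\{\pm e_1,\dots,\pm e_n\}$ such that $g\cdot e>0$ and $u+\varepsilon e\in C(p)$ for all small $\varepsilon>0$.*

*Proof.* Since (2.1) is a box, there is an index $j$ with $g_j\neq0$ such that $p_j$ is the endpoint of $\partial|u_j|$ in the direction of $g_j$. Replacing $(u,p,g)$ by its negative if necessary, we may assume $g_j>0$ and $p_j=\max\partial|u_j|$. Thus either $u_j\ge0$ and $p_j=1$, or $u_j<0$ and $p_j=-1$. Both conditions persist when $u_j$ is slightly increased, so we can take $e=e_j$. $\square$

Starting from $t_0=0$ and $p^0=0$, we choose for $k=0,1,\dots$ any

$$u^k\in\operatorname*{arg\,min}_{u\in C(p^k)}\|Au-f\| \tag{3.1}$$

and set

$$g^k=A^T(f-Au^k),\qquad s_k=\sup\{s\ge0 : p^k+sg^k\in\partial\|u^k\|_1\},\qquad t_{k+1}=t_k+s_k. \tag{3.2}$$

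If $s_k=\infty$ we stop. Otherwise we continue with $p^{k+1}=p^k+s_kg^k$. For the moment, $s_k=0$ is allowed.

**Theorem 1.** *Let $A\in\mathbb R^{m\times n}$ and $f\in\mathbb R^m$ be arbitrary. The minimizers in (3.1) exist, and for every choice of them the following statements hold.*

(a) *We have $t_{k+1}=\infty$ if and only if $A^TAu^k=A^Tf$.*

(b) *The residual $\|Au^k-f\|$ decreases strictly, the recursion stops at an index $K<3^n$, and $0=t_0<\dots<t_K<t_{K+1}=\infty$. A solution of (1.2) is given by*

$$u(t)=u^k,\qquad p(t)=p^k+(t-t_k)A^T(f-Au^k),\qquad t\in[t_k,t_{k+1}). \tag{3.3}$$

(c) *The vector $u^K$ has minimal $\ell^1$-norm among the solutions of $A^TAu=A^Tf$. In particular, if $f$ is in the range of $A$, then $u(t)$ solves (1.1) for all $t\ge t_K$.*

*Proof.* *Existence and (a).* Suppose that $p^k=A^Tq\in[-1,1]^n$ for some $q$, as is the case for $k=0$. By (2.2), $\|v\|_1\le\|q\|\,\|Av\|$ on $C(p^k)$. The sublevel sets of the problem (3.1) are therefore compact, and $u^k$ exists. The box $\partial\|u^k\|_1$ is compact and contains $p^k$, so $s_k=\infty$ exactly when $g^k=0$. Otherwise the supremum in (3.2) is attained. Then $p^{k+1}\in\partial\|u^k\|_1\subset[-1,1]^n$, and $p^{k+1}$ is again in the range of $A^T$.

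*(b).* Let $s_k<\infty$. By the maximality of $s_k$, Lemma 1 applies to $(u^k,p^{k+1},g^k)$. For small $\varepsilon>0$ it gives $u^k+\varepsilon e\in C(p^{k+1})$ with $g^k\cdot e>0$. Comparing this vector with the minimizer $u^{k+1}$, we get

$$\|Au^{k+1}-f\|^2\le\|Au^k-f\|^2-2\varepsilon\,g^k\cdot e+\varepsilon^2\|Ae\|^2<\|Au^k-f\|^2. \tag{3.4}$$

The minimum in (3.1) depends only on the set $C(p^k)$, so the sets $C(p^0),C(p^1),\dots$ are pairwise distinct. Hence the recursion stops at some $K<3^n$. For the same reason $p^{k+1}\ne p^k$, that is, $s_k>0$. The function $p$ in (3.3) is continuous with right derivative $A^T(f-Au(t))$, and $p(t)\in\partial\|u(t)\|_1$ by (3.2) and the convexity of the box.

*(c).* By (a), $u^K$ solves $A^TAu=A^Tf$. Any other solution $v$ satisfies $A^TA(v-u^K)=0$, and hence $Av=Au^K$. Writing $p^K=A^Tq$, we obtain from (2.2)

$$\|u^K\|_1=q\cdot Au^K=q\cdot Av\le\|v\|_1.$$

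For $f$ in the range of $A$, the equations $A^TAu=A^Tf$ and $Au=f$ are equivalent. $\square$

**Remark 1.** The recursion is exactly the aISS method of [2]. Its first step gives $u^0=0$ and $t_1=1/\|A^Tf\|_\infty$, so that $K>0$ unless $A^Tf=0$. Since $s_k>0$, every index with $g^k_j\ne0$ has $u^k_j=0$ and $p^k_j\ne\operatorname{sign}g^k_j$. For such an index there is exactly one $s>0$ with $|p^k_j+sg^k_j|=1$, and this is where the component leaves $[-1,1]$. Consequently

$$t_{k+1}=t_k+\min\{s>0 : |p^k_j+sg^k_j|=1\text{ for some }j\text{ with }u^k_j=0,\ g^k_j\ne0\},$$

with $\min\emptyset=\infty$, which is the rule [2, (3.8)]. Theorem 1 thus contains Theorem 1, Proposition 2 and Theorem 2 of [2].

### 3.2. Relation to other proofs

*3.2.1. The original proof.* In [2] the subproblems are solvable by an existence theorem for quadratic programs, and the flow is continued by examining their optimality conditions in four cases. Strict descent is a separate proposition. It uses an auxiliary functional involving a Bregman distance and a second multiplier argument, written out for one entering index. Here (3.4) gives both continuation and descent. Ties, vanishing coefficients and nonunique minimizers need no separate treatment.

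*3.2.2. Differential inclusions.* Langlois and Darbon [5] also allow arbitrary $A$ and $f$. They start from the minimal selection principle and identify the velocity through Moreau's decomposition and the Karush–Kuhn–Tucker conditions. They then prove an evolution rule and integrate the flow locally. Strict descent [5, Lemma 4.1] follows from this local solution, the uniqueness of projections and the maximality of the step. We share the use of maximality, but Lemma 1 needs none of the other ingredients.

*3.2.3. Active-set methods.* Reduced to its essentials, the classical primal-dual argument (cf. [1]) establishes four facts:

1. The subproblem is solvable, because finitely generated cones are closed.
2. The step is positive, by the sign conditions at a minimizer.
3. The old iterate stays feasible, by complementary slackness.
4. The blocking column improves the residual.

In Section 3.1, the first fact comes from (2.2), which is needed for $\ell^1$-minimality anyway. The third holds by the definition of $s_k$. The fourth is proved by Lemma 1 for any feasible vector, optimal or not, and so the second becomes its corollary.

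Several ingredients of our proof are known. The description (3.2) of the step as an exit time is taken from Osher, Ruan, Xiong, Yao and Yin [10, Section 2]. The counting of sign patterns and the dual certificate in (c) appear in [2]. Improving a fit by a column correlated with the residual, so that no active set recurs, is the mechanism of the Lawson–Hanson algorithm [7]. Moving either the primal or the dual coordinate along a monotone staircase, as in Lemma 1, is familiar from the out-of-kilter method of Minty [8] and Fulkerson [3].

### 3.3. The regularized aISS flow

For $\alpha>0$, the functional $E_\alpha(u)=\frac12\|Au-f\|^2+\alpha\|u\|_1$ is associated in [2] with the flow

$$\partial_tp(t)=A^T(f-Au(t))-\alpha p(t),\qquad p(t)\in\partial\|u(t)\|_1,\qquad p(0)=0. \tag{3.5}$$

Its piecewise solution is sketched in [2, Section 3.3], and the finiteness of the number of pieces is proved in [5]. Lemma 1 covers this case as well.

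**Proposition 1.** *For arbitrary $A$, $f$ and $\alpha>0$, the flow (3.5) has a solution in which $u$ is piecewise constant with at most $3^n$ pieces and the last value of $u$ minimizes $E_\alpha$.*

*Proof.* Start again from $t_0=0$ and $p^0=0$. Let $u^k$ minimize the coercive functional $E_\alpha$ on $C(p^k)$, put $g^k=A^T(f-Au^k)-\alpha p^k$, and define $s_k$ as in (3.2). If $\alpha s_k\ge1$, stop with $t_{k+1}=\infty$. Otherwise set

$$t_{k+1}=t_k-\alpha^{-1}\log(1-\alpha s_k),\qquad p^{k+1}=p^k+s_kg^k.$$

In the latter case take $e$ from Lemma 1, applied to $(u^k,p^{k+1},g^k)$. Since $\|v\|_1=p^{k+1}\cdot v$ on $C(p^{k+1})$, for small $\varepsilon>0$ we have

$$E_\alpha(u^{k+1})\le E_\alpha(u^k+\varepsilon e)=E_\alpha(u^k)-\varepsilon(1-\alpha s_k)\,g^k\cdot e+\tfrac{\varepsilon^2}2\|Ae\|^2<E_\alpha(u^k).$$

As before, the steps are positive and the recursion stops at some $K<3^n$. On $[t_k,t_{k+1})$ put

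$$u(t)=u^k,\qquad p(t)=p^k+\frac{1-\exp(-\alpha(t-t_k))}{\alpha}\,g^k.$$

The function $p$ is continuous and satisfies the differential equation in (3.5). The inclusion holds because the coefficient of $g^k$ lies in $[0,s_k]$. Finally, $1/\alpha\le s_K$ gives

$$\alpha^{-1}A^T(f-Au^K)=p^K+\alpha^{-1}g^K\in\partial\|u^K\|_1,$$

which means $0\in\partial E_\alpha(u^K)$. $\square$

## 4. FURTHER CONVERGENCE PROPERTIES

Theorem 1 concerns every solution produced by the aISS method. The uniqueness of $p$ and $Au$ (cf. [10, Theorem 2.1]) extends its conclusion to other solutions of the flow. For completeness we include the standard monotonicity argument.

**Proposition 2.** *Let $(u,p)$ be given by (3.3). Let $\tilde u$ be locally integrable on $[0,\infty)$, and suppose that $\tilde p(t)=\int_0^tA^T(f-A\tilde u(\tau))\,d\tau$ belongs to $\partial\|\tilde u(t)\|_1$ for almost every $t$. Then $\tilde p=p$, and $A\tilde u=Au$ almost everywhere. If $f$ is in the range of $A$, then $\tilde u(t)$ solves (1.1) for almost every $t\ge t_K$.*

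*Proof.* The function $w(t)=\int_0^tA(\tilde u-u)\,d\tau$ satisfies $A^Tw=p-\tilde p$. By the monotonicity of (2.1),

$$\frac12\frac{d}{dt}\|w\|^2=-(p-\tilde p)\cdot(u-\tilde u)\le0$$

almost everywhere. Hence $w=0$, which gives the first two claims. For almost every $t\ge t_K$ we then have $\tilde u(t)\in C(p^K)$ and $A\tilde u(t)=Au^K$. By (2.2), $\|\tilde u(t)\|_1=\|u^K\|_1$, and the last claim follows from Theorem 1(c). $\square$

## 5. CONCLUSIONS & OUTLOOK

The piecewise structure and the finite termination of the $\ell^1$ inverse scale space flow both follow from the inequality (3.4). The solvability of the subproblems and the $\ell^1$-minimality of the result both follow from (2.2). The bound $3^n$ is only a count of sign patterns, and we do not claim that it is sharp. Explaining the much smaller iteration numbers observed in [2] is a separate question.

## REFERENCES

1. E. Barnes, V. Chen, B. Gopalakrishnan, and E. L. Johnson, *A least-squares primal-dual algorithm for solving linear programming problems*, Oper. Res. Lett. **30** (2002), 289–294.
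2. M. Burger, M. Möller, M. Benning, and S. Osher, *An adaptive inverse scale space method for compressed sensing*, Math. Comp. **82** (2013), 269–299.
3. D. R. Fulkerson, *An out-of-kilter method for minimal-cost flow problems*, J. Soc. Indust. Appl. Math. **9** (1961), 18–27.
4. J.-B. Hiriart-Urruty and C. Lemaréchal, *Convex analysis and minimization algorithms I*, Springer, Berlin, 1993.
5. G. P. Langlois and J. Darbon, *A fast algorithm based on differential inclusions for solving the lasso problem exactly without homotopy*, arXiv:2507.05562, version dated December 2026.
6. G. P. Langlois, A. Onwunta, and J. Darbon, *Continuous-time analysis and algorithms for linear and convex quadratic programs via exactly solvable differential inclusions*, arXiv:2610.30300, 2026.
7. C. L. Lawson and R. J. Hanson, *Solving least squares problems*, Prentice-Hall, Englewood Cliffs, 1974.
8. G. J. Minty, *Monotone networks*, Proc. Roy. Soc. London Ser. A **257** (1960), 194–212.
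9. M. Möller and M. Burger, *Multiscale methods for polyhedral regularizations*, SIAM J. Optim. **23** (2013), 1424–1456.
10. S. Osher, F. Ruan, J. Xiong, Y. Yao, and W. Yin, *Sparse recovery via differential inclusions*, Appl. Comput. Harmon. Anal. **41** (2016), 436–469.
11. S. Pesme and N. Flammarion, *Saddle-to-saddle dynamics in diagonal linear networks*, Advances in Neural Information Processing Systems **36** (2023), arXiv:2304.00488.
12. Y. Tendero, I. Ciril, J. Darbon, and S. Serna, *An algorithm solving compressive sensing problem based on maximal monotone operators*, SIAM J. Sci. Comput. **43** (2021), A4067–A4094.
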